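# The optimal diffusion exponent of an orientation map in the metric model of the visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montobbio, Sarti and Citti proposed to describe lateral connectivity in the primary visual cortex by a diffusion with Gaussian estimates. Their non-differential example is the graph of an orientation map in $\mathbb R^2\times S^1$, with the restricted Carnot–Carathéodory distance. We determine the best space-time scaling that such a space admits. For every continuous orientation map and every doubling reference measure, a symmetric heat kernel with a near-diagonal lower bound and exponential tails at scale $t^{1/\beta}$ must have $\beta\ge4$. The Measure Contraction Property fails as well, contrary to what is asserted for that example. The bound is sharp: for smooth periodic maps with generic pinwheels we construct a diffusion with $\beta=4$ on the whole surface, pinwheel centres included. Wherever the map is $C^1$, the reference measure of any such kernel is singular with respect to the Hausdorff measure.

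## Introduction

Cells of the primary visual cortex (V1) are selective for position and orientation. Citti and Sarti [8] modelled their horizontal connections by a sub-Riemannian structure on $\mathbb R^2\times S^1$. The cortex itself is two-dimensional, and it realizes only the graph $\theta=\Theta(x,y)$ of an *orientation map*. This map has isolated singularities, called *pinwheels*, around which all orientations occur [3].

Montobbio, Sarti and Citti [15] describe V1 as a metric measure space determined by the receptive profiles of its cells. They obtain the connectivity from Sturm's theory [19], in which a Measure Contraction Property (MCP) yields a diffusion with Gaussian heat kernel bounds. The example that motivates this generality is the graph of an orientation map, with the restricted Carnot–Carathéodory distance and its Hausdorff measure. It arises from Gabor filters of vanishing scale, and [15, §3.3] states that it satisfies the MCP.

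Our aim is to find how much of this programme can be carried out on such a graph. For $C^1$ maps, an elementary argument shows that the MCP fails (Section 2.4). One could try to recover Gaussian bounds by changing the measure, changing the operator, or taking a rough map, whose integral curves may branch and merge. We prove that none of these works. For every continuous map and every doubling measure, a symmetric heat kernel that spreads at scale $t^{1/\beta}$, in the sense of Definition 3, has $\beta\ge4$. The Gaussian value is $\beta=2$.

The main step is geometric. On the graph of a continuous orientation map, nearby points cannot be joined, with uniform constants, by Hölder curves of exponent greater than $1/2$. In particular, no continuous intrinsic graph in the first Heisenberg group is locally quasiconvex.

For smooth surfaces, related degeneracies are known. Barilari, Boscain, Cannarsa and Habermann [1] showed that the limit of the Riemannian diffusions stays on characteristic curves, and the restricted distance of $C^{1,1}$ surfaces is studied in [7]. Le Donne and Züst [14] showed that a surface with a Hölder parametrization of exponent greater than $1/2$ cannot be a graph in the central direction. Our graphs are taken in a horizontal direction, and we assume neither a Hölder parametrization nor finite perimeter. The passage from heat kernels to curves is a local version of a theorem of Murugan [16].

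In the last part of the paper we show that the exponent $4$ is attained for smooth periodic maps with generic pinwheels. The Hausdorff measure cannot serve for this: on a $C^1$ graph, every reference measure satisfying Definition 3 is singular. The construction uses self-similar measures on an interval, an idea going back to Fujita [10] and Kigami [13]; see [4] for a non-standard measure on the Sierpiński carpet. We glue them along the characteristic foliation and across its singular points without losing the endpoint exponent.

## 1. Background

We write $A\lesssim B$ for an inequality up to a constant, and $A\asymp B$ when it holds in both directions.

### 1.1. The sub-Riemannian structure

Let $d$ be the Carnot–Carathéodory distance on $\mathbb R^2\times S^1$ defined by
$$Y_1=-\sin\theta\,\partial_x+\cos\theta\,\partial_y,\qquad Y_2=\partial_\theta .$$
These fields span the kernel of $\omega=\cos\theta\,dx+\sin\theta\,dy$. By the ball-box theorem [18], nearby points satisfy
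$$d(p,q)^2\asymp|q-p|^2+|\omega_p(q-p)|.\tag{1.1}$$
The same holds if $\mathbb R^2$ is replaced by a flat torus, or if $\theta$ is taken modulo $\pi$. Subsets always carry the restriction of $d$.

After a rotation, any given point has $\theta=\pi/2$. Near it we put $s=-\cot\theta$. The horizontal planes are then spanned by $\partial_x+s\partial_y$ and $\partial_s$. These are left-invariant fields of the Heisenberg group $\mathbb H$, written as
$$(x,y,s)(x',y',s')=(x+x',\,y+y'+sx',\,s+s'),\qquad D_r(x,y,s)=(rx,r^2y,rs).$$
Thus $d$ is locally equivalent to the Carnot–Carathéodory distance of $\mathbb H$, which satisfies
$$d_{\mathbb H}(p,q)\asymp|\Delta x|+|\Delta s|+|\Delta y-s(p)\Delta x|^{1/2}.\tag{1.2}$$
Balls of radius $r$ in $\mathbb H$ have volume $cr^4$. Left translations and the dilations $D_r$ induce affine maps of the $(x,y)$-plane. A *vertical plane* is a plane $\{ax+bs=c\}$.

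We use the following consequence of the blow-up theorem of Franchi, Serapioni and Serra Cassano [9].

**Theorem A.** *Let $f:\mathbb H\to\{0,1\}$ be measurable and not almost everywhere constant. Suppose that its horizontal derivatives are Radon measures. Then, for some $p$, the functions $q\mapsto f(p\,D_rq)$ converge in $L^1_{\rm loc}$, as $r\to0$, to the indicator of a half-space bounded by a vertical plane.*

### 1.2. Orientation maps and pinwheels

**Definition 1.** A *sheet* of a Borel set $X\subseteq\mathbb R^2\times S^1$ is a nonempty relatively open subset of $X$ which is the graph of a continuous map $\Theta$ over an open subset of the plane. It is a $C^1$ sheet if $\Theta$ is $C^1$.

The graph of an arbitrary function on a nonempty open set has a sheet as soon as it is locally compact, which Sturm's theory requires. Indeed, it is then a countable union of compact sets. By Baire's theorem one of them projects onto a set with interior, and the function is continuous there.

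For the construction we consider periodic maps. Let $\mathbb T$ be a flat torus, and let $z:\mathbb T\to\mathbb C$ be smooth with $0$ as a regular value. Put $\Theta=\frac1k\arg z$, where $k=1$ for angles modulo $2\pi$ and $k=2$ for angles modulo $\pi$. The closure of the graph is
$$X=\{(\xi,\theta):e^{-ik\theta}z(\xi)\in[0,\infty)\}.\tag{1.3}$$
Over a neighbourhood of a zero $\xi_0$, it is parametrized by $(\rho,\theta)\mapsto(z^{-1}(\rho e^{ik\theta}),\theta)$ with $\rho\ge0$. Hence $X$ is a compact connected smooth surface, with one boundary circle over each pinwheel.

**Definition 2.** The surface (1.3) is a *generic pinwheel surface* if, at each zero $\xi_0$ of $z$, the function
$$a(\theta)=\langle e^{i\theta},Ae^{ik\theta}\rangle_{\mathbb R^2},\qquad A=Dz(\xi_0)^{-1},$$
has only simple zeros.

By Sard's theorem, this holds for almost every $A$. For $k=2$ it holds for isotropic pinwheels of both signs, where $a$ is proportional to $\cos(\theta-\theta_0)$ or $\cos(3\theta-\theta_0)$.

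### 1.3. Heat kernels on metric measure spaces

Let $m$ be a Radon measure of full support on $X$, and put $V(p,r)=m(B(p,r))$.

We need only one clause of the weak MCP with exceptional set ([19]; [15, Definition 3]). In each compact set avoiding a fixed closed null set, almost all sufficiently close pairs $p,q$ must be joined by curves $t\mapsto\Phi_t(p,q)$ in $X$ such that
$$d(\Phi_t(p,q),\Phi_{t'}(p,q))\le\vartheta\,|t-t'|\,d(p,q).\tag{1.4}$$

Now let $P_t$ be a strongly continuous symmetric sub-Markovian semigroup on $L^2(m)$, with kernel $h_t$.

**Definition 3.** The semigroup has *walk dimension* $\beta>0$ on an open set $U\subseteq X$ if there are $c,C,t_0>0$ such that, for $p\in U$ and $0<r,t\le t_0$,
$$V(p,2r)\le C\,V(p,r),\tag{D}$$
$$h_t(p,q)\ge\frac{c}{V(p,t^{1/\beta})}\quad\text{if }d(p,q)\le ct^{1/\beta},\tag{L}$$
$$\int_{d(p,q)>r}h_t(p,q)\,dm(q)\le C\exp(-cr/t^{1/\beta}).\tag{T}$$
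Conditions (L) and (T) are required only almost everywhere.

To produce such kernels we use the criterion of Barlow–Bass–Kumagai [2] and Grigor'yan–Hu–Lau [11], in the form given in [17, Theorem 4.4 and Lemma 6.2].

**Theorem B.** *Let $(X,d)$ be compact and connected, $m$ doubling, and $\beta\ge2$. Let $(\mathcal E,\mathcal F)$ be a strongly local regular Dirichlet form on $L^2(m)$, with energy measures $\Gamma$. Assume that, for some $\Lambda>1$, every ball $B$ of radius $r$ and every quasi-continuous $u\in\mathcal F$ satisfy*
$$\int_B|u-u_B|^2dm\lesssim r^\beta\,\Gamma(u)(\Lambda B).\tag{PI}$$
*Assume also that every sufficiently small ball $B$ has a continuous cutoff $\varphi\in\mathcal F$, with values in $[0,1]$, equal to $1$ near $\overline B$ and supported in $\Lambda B$, such that for all these $u$*
$$\int u^2\,d\Gamma(\varphi)\lesssim\Gamma(u)(\Lambda B)+r^{-\beta}\int_{\Lambda B}u^2dm.\tag{CS}$$
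*Then the form has a heat kernel satisfying* (L) *on $X$ and*
$$h_t(p,q)\le\frac{C}{V(p,t^{1/\beta})}\exp\Big(-c\big(d(p,q)^\beta/t\big)^{1/(\beta-1)}\Big).\tag{1.5}$$

For a doubling measure, integrating (1.5) over dyadic annuli gives (T).

## 2. The orientation map as a metric space

### 2.1. Hölder curves and crossings

**Definition 4.** Let $0<\alpha\le1$. A metric space is *$\alpha$-connected at* $p_*$ if there is $L$ such that any two points $p,q$ near $p_*$ are joined by a curve $\gamma$ with
$$d(\gamma(t),\gamma(t'))\le L\,d(p,q)\,|t-t'|^\alpha,\qquad t,t'\in[0,1].\tag{2.1}$$

In Sections 2.1–2.3 we work in $\mathbb H$, with $\alpha>1/2$ and $L$ fixed. A limit of rescaled graphs need not be a graph, so we first isolate a property that does pass to the limit.

We say that two planar paths $c_1,c_2$ *cross* if there are affine coordinates $(\ell_1,\ell_2)$ such that, for all $t\in[0,1]$,
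$$\ell_1(c_1(0))<\ell_1(c_2(t))<\ell_1(c_1(1)),\qquad \ell_2(c_2(0))<\ell_2(c_1(t))<\ell_2(c_2(1)).$$
This condition is stable under small uniform perturbations. Paths that cross must meet, by the Poincaré–Miranda theorem.

Let $\mathcal K$ be the class of pairs $(F,f)$, with $F\subseteq\mathbb H$ closed and $f:\mathbb H\setminus F\to\{0,1\}$ locally constant, such that:

- **(K1)** any two points of $F$ are joined in $F$ by a curve satisfying (2.1);
- **(K2)** if the $(x,y)$-projections of two paths in $F$ cross, then the ranges of $s$ along the two paths intersect;
- **(K3)** $f$ is nonincreasing in $s$ for fixed $(x,y)$.

This class is invariant under left translations and dilations. We call a pair *nontrivial* if $f$ takes both values. We write $(F_j,f_j)\to(F,f)$ if $F_j\to F$ in the Kuratowski sense and $f_j\to f$ pointwise off $F$.

**Proposition 1.** *Every sequence in $\mathcal K$ has a subsequence converging to an element of $\mathcal K$. The same is true if the $j$-th pair is defined, and satisfies* (K1)–(K3), *only for points and paths in $B(0,R_j)$, where $R_j\to\infty$. Every $(F,f)\in\mathcal K$ has $|F|=0$, so the functions also converge in $L^1_{\rm loc}$.*

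*Proof.* Pass to a subsequence with $F_j\to F$. A compact connected subset of $\mathbb H\setminus F$ eventually misses $F_j$, and then $f_j$ is constant on it. Since $\mathbb H\setminus F$ has countably many components, a diagonal argument gives $f$. Property (K3) is immediate, and (K1) follows from the Arzelà–Ascoli theorem.

Every path in $F$ is a uniform limit of paths in $F_j$. To see this, subdivide it finely, approximate the subdivision points by points of $F_j$, and join these using (K1). Both crossing and disjointness of the $s$-ranges are open conditions, so (K2) passes to the limit.

If $|F|>0$, the rescalings of $F$ at a density point converge to $\mathbb H$. But $\mathbb H$ violates (K2). ∎

### 2.2. Blow-up to a vertical plane

**Proposition 2.** *If $\mathcal K$ has a nontrivial element, then it has an element $(F,f)$ such that $F$ contains a vertical plane.*

*Proof.* Let $(F,f)$ be nontrivial. By (K3), the distribution $\lambda=-\partial_sf$ is a nonnegative Radon measure. Let $f_r(p)$ be the mean of $f$ on $B(p,r)$, and put $M_r=\{1/3\le f_r\le2/3\}$. We distinguish two cases.

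*Case 1: there is $K$ such that $\lambda(B(p,Kr))\ge r^3/K$ for all $r>0$ and $p\in M_r$.*

Fix $R$ and let $Kr\le1$. A maximal $2Kr$-separated subset of $M_r\cap B(0,R)$ has at most $Kr^{-3}\lambda(B(0,R+1))$ points. Therefore $|M_r\cap B(0,R)|\le C_Rr$.

Since balls have volume $cr^4$, the function $f_r$ is $C/r$-Lipschitz. The truncations
$$g_r=\min\{1,\max\{0,3f_r-1\}\}$$
converge to $f$ in $L^1_{\rm loc}$. Their horizontal gradients are bounded by $Cr^{-1}\mathbf 1_{M_r}$, and hence are bounded in $L^1_{\rm loc}$. So both horizontal derivatives of $f$ are Radon measures.

By Theorem A and Proposition 1, there is $(F',f')\in\mathcal K$ such that $f'$ is almost everywhere the indicator of a vertical half-space. As $f'$ is locally constant off $F'$, the boundary plane lies in $F'$.

*Case 2: for every integer $j\ge1$ there are $r_j$ and $p_j\in M_{r_j}$ with $\lambda(B(p_j,jr_j))<r_j^3/j$.*

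Rescale $B(p_j,r_j)$ to the unit ball. The $s$-derivative of the rescaled function has mass less than $1/j$ in $B(0,j)$. A subsequence therefore converges to a nontrivial pair $(F',f')$ with $\partial_sf'=0$.

Let $G_0$ and $G_1$ be the planar projections of $\{f'=0\}$ and $\{f'=1\}$. They are open and nonempty. They are disjoint because $f'$ is almost everywhere independent of $s$. Setting $W=\mathbb R^2\setminus(G_0\cup G_1)$, we have $W\times\mathbb R\subseteq F'$.

If the projections of $G_0$ and $G_1$ on the $x$-axis are disjoint, some $x_0$ belongs to neither. Then $F'$ contains the plane $\{x=x_0\}$.

Otherwise, after a translation, a segment of the line $x=0$ joins $G_0$ to $G_1$. So do all nearby parallel segments. For every small $x$ there is thus a point $(x,y(x))\in W$, with $y(x)$ bounded. Apply to $F'$ the maps
$$(x,y,s)\longmapsto\Big(\frac xj,\ \frac{y-j^3x}{j^2},\ \frac{s-j^3}{j}\Big),$$
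each of which is a left translation followed by a dilation. Given $b,s'\in\mathbb R$, take $x=-b/j$, $y=y(x)$ and $s=j^3+js'$. The images of these points tend to $(0,b,s')$. Hence every subsequential limit contains the plane $\{x=0\}$. ∎

### 2.3. The critical Hölder exponent

**Proposition 3.** *If $(F,f)\in\mathcal K$, then $F$ contains no vertical plane.*

*Proof.* Suppose that it does. After a translation, the plane is either $\{s=\kappa x\}$ or $\{x=0\}$.

*The plane $\{s=\kappa x\}$.* Put $u=y-\kappa x^2/2$. We claim that
$$|u(p)-u(q)|\lesssim d_{\mathbb H}(p,q)^2\qquad\text{for all }p,q\in F.\tag{2.2}$$
If $x(p)=x(q)$, this follows from (1.2). Otherwise, let $x_0$ be the midpoint of $x(p)$ and $x(q)$, and let $\gamma$ be given by (K1). The projection of $\gamma$ crosses that of a long segment of the line $\{(x_0,y,\kappa x_0):y\in\mathbb R\}\subseteq F$. By (K2), $s$ takes the value $\kappa x_0$ on $\gamma$, so $|s(p)-\kappa x_0|\lesssim d_{\mathbb H}(p,q)$. Now
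$$u(q)-u(p)=\big(\Delta y-s(p)\Delta x\big)+\big(s(p)-\kappa x_0\big)\Delta x,$$
and (2.2) follows.

Apply (2.2) to $n$ equal steps of a curve satisfying (2.1). This gives $|u(p)-u(q)|\lesssim n^{1-2\alpha}d_{\mathbb H}(p,q)^2$, which tends to $0$. So $u$ is constant on $F$, although it is not constant on the plane.

*The plane $\{x=0\}$.* Join $(0,b,s_0)$ to $(0,b+1,s_0)$ by a curve $\gamma$ as in (K1). By (1.2), along $\gamma$ we have
$$|y-b-s_0x|\le C,\qquad|s-s_0|\le C,\tag{2.3}$$
where $C$ depends only on $L$.

This curve must leave the plane by a definite amount. Translate its starting point to the origin, which does not change $x$, and sum the increments of $y$ over $n$ equal steps. By (1.2),
$$1\lesssim n\max_\gamma|x|+n^{1-2\alpha}.$$
A large fixed $n$ gives $\max_\gamma|x|\ge c$, where $c=c(\alpha,L)>0$. Stop $\gamma$ when $|x|$ first equals $c$. Call the resulting arc *right* or *left* according to the final sign of $x$.

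Choose $H$ with $H>2C$ and $cH>11C$. For $1\le i,j\le4$, let $\gamma_{ij}$ be such an arc with $b=3Ci$ and $s_0=Hj$. Put $\ell_{ij}=y-3Ci-Hjx$. By (2.3), $|\ell_{ij}|\le C$ on $\gamma_{ij}$, and arcs with different $j$ have disjoint $s$-ranges.

Suppose that $\gamma_{ij}$ and $\gamma_{i'j'}$ are both right, with $i>i'$ and $j<j'$. The difference
$$\ell_{i'j'}-\ell_{ij}=3C(i-i')+H(j-j')x$$
is greater than $2C$ at $x=0$ and less than $-2C$ at $x=c$. The two projections therefore cross, in the coordinates $(-\ell_{i'j'},\ell_{ij})$. This contradicts (K2). The same argument excludes two left arcs with $i>i'$ and $j>j'$.

There is thus at most one right arc for each of the seven values of $i+j$, and at most one left arc for each of the seven values of $i-j$. Since there are sixteen arcs, this is impossible. ∎

Together, these propositions give the geometric obstruction.

**Theorem 1.** *Let $U$ be a sheet of $X$, and let $\alpha>1/2$. Then $X$ is not $\alpha$-connected at any point of $U$.*

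*Proof.* Suppose that it is $\alpha$-connected at $p_*\in U$. In Heisenberg coordinates near $p_*$, the set $X$ is a continuous graph $s=\phi(x,y)$. Let $f$ be $1$ below the graph and $0$ above it. Near $p_*$, (K1) holds for some $L$ by assumption, and (K3) is clear. Property (K2) holds because crossing paths meet, and only one point of the graph lies over a meeting point.

Take two points close to $p_*$ on its $s$-line, one below the graph and one above it. For small $r$, the means of $f$ on the $r$-balls about them are $1$ and $0$. By continuity there are $p_j\to p_*$ and $r_j\to0$ such that $f$ has mean $1/2$ on $B(p_j,r_j)$.

Rescale these balls to the unit ball. Proposition 1 gives a nontrivial element of $\mathcal K$, which contradicts Propositions 2 and 3. ∎

### 2.4. The case of smooth maps

Let $X$ be a generic pinwheel surface, with the Riemannian metric $g$ induced by $dx^2+dy^2+d\theta^2$. Let $\delta$ be the norm of $\omega|_{TX}$, and let $Z=\{\delta=0\}$ be the characteristic set. Away from the pinwheels, $\delta>0$. In the coordinates of Section 1.2,
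$$\omega|_{TX}=\big(a(\theta)+O(\rho)\big)\,d\rho+\rho\,\big(b(\theta)+O(\rho)\big)\,d\theta,\qquad b(\theta)=\langle e^{i\theta},A(ike^{ik\theta})\rangle .$$
Since $A$ is invertible, $a$ and $b$ have no common zero. The zeros of $a$ are simple, so $Z$ is a finite subset of $\partial X$, and $\delta\asymp\operatorname{dist}_g(\cdot,Z)$ near $Z$.

On $X\setminus Z$, the kernel of $\omega$ and its orthogonal complement define two foliations. We call them *horizontal* and *transverse*. The arcs of $\partial X\setminus Z$ are horizontal leaves.

The $j$-th derivatives of the two line fields are $O(\delta^{-j})$, so both foliations are uniformly smooth for the metric $\hat g=\delta^{-2}g$. Every $\hat g$-ball of a fixed small radius therefore lies in a *box chart*. By this we mean coordinates, again written $(x,y)$, which are uniformly bi-Lipschitz for $\hat g$ and in which the horizontal and transverse leaves are the lines $y=\text{const}$ and $x=\text{const}$. At the boundary, the chart takes values in a half-plane. On each box chart, $\delta$ varies by a bounded factor.

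A $C^1$ sheet has such charts locally, of class $C^1$ and with $\delta\asymp1$.

**Proposition 4.** *In a box chart,*
$$d(p,q)\asymp\delta(p)\big(|\Delta x|+|\Delta y|^{1/2}\big).\tag{2.4}$$
*Moreover, $d(p,o)\asymp|p-o|$ for $p$ near a point $o\in Z$.*

*Proof.* For a path $c$ from $p$ to $q$, we have $\omega_p(q-p)=\int_c\omega+O(\operatorname{length}_g(c)^2)$. In a box chart, $\omega=w\,dy$ with $|w|\asymp\delta^2$. The coordinate segment from $p$ to $q$ has length comparable to $|p-q|\asymp\delta(|\Delta x|+|\Delta y|)$. So (1.1) gives (2.4).

For the last assertion, join $o$ to $p$ by a path in $X$ of length $O(|p-o|)$. Along it, $\delta\lesssim|p-o|$, and (1.1) applies again. ∎

Estimate (2.4) is preserved by uniformly bi-Lipschitz changes of coordinates that send horizontal lines to horizontal lines.

*Remark.* By (2.4), a $C^1$ sheet is $1/2$-connected, so Theorem 1 is sharp. The same estimate shows that $y$ is constant along Lipschitz curves, which already excludes (1.4) on such a sheet. In [15, §3.3], the measure inequality of the MCP is checked for the dilations $(e_1,e_2)\mapsto(te_1,t^2e_2)$. Condition (1.4) is not checked there, and these dilations do not satisfy it.

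## 3. Connectivity

### 3.1. A lower bound for the walk dimension

For a diffusion with global estimates of exponent $\beta$, Murugan [16, Theorem 1.6] proved that points at distance $r$ are joined by $\varepsilon$-chains with $O((r/\varepsilon)^{\beta/2})$ steps. We need a statement under the local hypotheses of Definition 3, and we can afford a small loss in the exponent. Carne's formula [5] gives a short proof.

**Proposition 5.** *Suppose that $P_t$ has walk dimension $\beta$ on a locally compact open set $U\subseteq X$. If $0<\alpha<\min\{1,2/\beta\}$, then $X$ is $\alpha$-connected at each point of $U$.*

*Proof.* Fix $\beta<\beta'<2/\alpha$ and a large number $M$. Let $p,q$ be close to the given point, with $d(p,q)\le r$ and $r$ small in terms of $M$. Put
$$\varepsilon=r/M,\qquad t=(3r/c)^\beta,\qquad n=\lceil M^{\beta'}\rceil,\qquad\tau=t/n,$$
and $A=B(p,\varepsilon)$, $B=B(q,\varepsilon)$. By (L), (D) and symmetry, there is $D$ such that
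$$\langle\mathbf 1_A,P_t\mathbf 1_B\rangle\gtrsim M^{-D}\max\{m(A),m(B)\}.\tag{3.1}$$
Here $D$ and the implicit constant do not depend on $M$.

Let $Q$ have kernel $h_\tau\mathbf 1_{\{d\le\varepsilon\}}$. It is a self-adjoint sub-Markovian contraction. For $j\le n$, the function $Q^j\mathbf 1_A$ has integral at most $m(A)$, and it vanishes outside $B(p,(n+1)\varepsilon)\subseteq U$. Writing
$$P_\tau^n-Q^n=\sum_{j<n}Q^j(P_\tau-Q)P_\tau^{n-1-j}$$
and using (T), we obtain
$$0\le\langle\mathbf 1_A,(P_t-Q^n)\mathbf 1_B\rangle\lesssim n\exp\big(-c'M^{\beta'/\beta-1}\big)\,m(A).$$
For large $M$, then, (3.1) also holds with $Q^n$ in place of $P_t$.

Carne's formula reads $Q^n=\mathbb E\,[T_{|S_n|}(Q)]$, where $S_n$ is simple random walk on $\mathbb Z$ and $T_j$ is the Chebyshev polynomial of degree $j$. Moreover $\|T_j(Q)\|\le1$. If $N$ is the least integer with $\langle\mathbf 1_A,Q^N\mathbf 1_B\rangle>0$, it follows that
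$$\langle\mathbf 1_A,Q^n\mathbf 1_B\rangle\le\mathbb P(|S_n|\ge N)\sqrt{m(A)m(B)}\le2e^{-N^2/2n}\sqrt{m(A)m(B)}.$$
Hence $N\lesssim\sqrt{n\log M}$. Fix $M$ so large that this forces $N+2\le K:=\lfloor M^{1/\alpha}\rfloor$. Then $p$ and $q$ are joined by a chain of $K$ steps, each of length at most $r/M$.

Start with $r=d(p,q)$ and repeat the construction on every step. At stage $j$ we have $K^j$ steps of length at most $rM^{-j}\le rK^{-\alpha j}$. All points stay within $O(r)$ of $p$, hence in a compact subset of $U$. Parametrized by the $K$-adic rationals, these chains extend to a curve satisfying (2.1). ∎

This leads to the lower bound.

**Theorem 2.** *Let $U$ be a sheet of $X$, and let $m$ be any Radon measure of full support on $X$.*

1. *If a semigroup has walk dimension $\beta$ on $U$, then $\beta\ge4$.*
2. *The space $(X,d,m)$ does not satisfy the weak MCP with exceptional set.*

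*Proof.* If $\beta<4$, Proposition 5 applies with some $\alpha>1/2$, contradicting Theorem 1.

If the MCP holds, choose a point of $U$ outside the exceptional set. Curves satisfying (1.4) join a dense set of pairs near this point. By the Arzelà–Ascoli theorem, they join all nearby pairs. So $X$ is $1$-connected there, again contradicting Theorem 1. ∎

Both conclusions hold for any distance locally equivalent to $d$, including the distance $d_\Sigma$ of [15].

### 3.2. The reference measure

We next show that the Hausdorff measure is excluded whatever the exponent. The reason is that the horizontal leaves would force $\beta\le2$. For related obstructions to $\beta>2$ on Ahlfors regular spaces, see [6].

**Theorem 3.** *Suppose that a semigroup on $L^2(m)$ has some walk dimension $\beta$ on a $C^1$ sheet $U$. Then $m|_U$ is singular with respect to the three-dimensional Hausdorff measure of $d$.*

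*Proof.* By (2.4), the Hausdorff measure is comparable to $dx\,dy$ in a box chart. Suppose that $m$ has a nonzero absolutely continuous part. By Lebesgue differentiation there are a point $p$, which we take as origin, and a number $w>0$ such that
$$|m-w\,dx\,dy|(B(p,r))=o(r^3).\tag{3.2}$$

Put $t=r^\beta$ and $u=P_t\mathbf 1_{B(p,r)}$. By (L) and (D), $u\ge c_0$ on $B(p,c_1r)$. By (T), $u\le c_0/2$ at the points of $U$ outside a large fixed multiple of $B(p,r)$.

Divide the rectangle $[0,Kr]\times[0,c_2r^2]$ into $n$ equal columns and $n^2$ equal rows. For suitable fixed $K,c_2$ and all large $n$, the means of $u$ on the first and last cells of each row differ by at least $c_0/2$.

Let $\tau=(C_1r/n)^\beta$, with $C_1$ so large that (L) applies to points in adjacent cells. Fix $n$ and take $r$ small. By (3.2), the cells and the balls of radius $\tau^{1/\beta}$ centred in them have mass $\asymp(r/n)^3$, with constants independent of $n$. Jensen's inequality and the Cauchy–Schwarz inequality in each row give
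$$\langle u,u-P_\tau u\rangle\ge\frac12\iint h_\tau(q,q')\,|u(q)-u(q')|^2\,dm\,dm\gtrsim\Big(\frac rn\Big)^3\cdot n^2\cdot\frac1n=r^3n^{-2}.$$
On the other hand, the spectral theorem gives
$$\langle u,u-P_\tau u\rangle\le\frac\tau t\,V(p,r)\lesssim r^3n^{-\beta}.$$
Since $n$ is arbitrary, $\beta\le2$. This contradicts Theorem 2. ∎

### 3.3. A diffusion on the parabolic plane

We now turn to the construction, beginning with the plane and the distance $|\Delta x|+|\Delta y|^{1/2}$. Brownian motion in $y$ already has exponent $4$ for this distance. We need a motion in $x$ with the same exponent.

Let $I\subseteq[0,1]$ be a dyadic interval of length $2^{-n}$. Record whether $I$ and its first $n-1$ images under the tent map $x\mapsto\min\{2x,2-2x\}$ lie in the left or the right half of $[0,1]$. This gives a word of length $n$, the Gray code of $I$. If the word has $j$ entries "right", set
$$\nu(I)=\eta^{\,n-j}(1-\eta)^j,\qquad\sigma(I)=(1-\eta)^{n-j}\eta^{\,j},\qquad\eta=\frac{2-\sqrt3}{4}.$$
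These formulas define non-atomic probability measures, which we extend periodically to $\mathbb R$. Since $\eta(1-\eta)=1/16$, we have $\nu(I)\sigma(I)=|I|^4$.

The words of adjacent intervals differ in exactly one entry, and so do those of the first and last intervals. Hence $\nu$ and $\sigma$ are doubling, and
$$\nu(I)\,\sigma(I)\asymp|I|^4\qquad\text{for every interval with }|I|\lesssim1.\tag{3.3}$$

Let $S$ be a primitive of $\sigma$. Call a function on a rectangle *admissible* if it is Lipschitz in the variables $(S(x),y)$, and write $\partial_\sigma$ for the derivative in the first of them. Define
$$dm_0=d\nu\,dy,\qquad d\Gamma_0(u)=|\partial_\sigma u|^2\,d\sigma\,dy+|\partial_yu|^2\,d\nu\,dy.$$
By Fubini's theorem, each derivative exists almost everywhere for the measure that accompanies it.

The $n$-th iterate of the tent map deletes the first $n$ entries of a word, and the reflection $x\mapsto1-x$ changes only the first entry. Therefore an affine bijection $G$ between dyadic intervals with lengths in $[2^{-n_0},1]$ changes $\nu$ and $\sigma$ by factors bounded in terms of $n_0$. If $H$ is bi-Lipschitz, it follows that
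$$(x,y)\longmapsto(G(x),H(y))\tag{3.4}$$
preserves admissibility and changes $m_0$ and $\Gamma_0$ by bounded factors. This invariance will allow us to glue.

**Proposition 6.** *Let $R=I\times J$, with $|I|\asymp r\lesssim1$ and $|J|\asymp r^2$. For admissible functions on $R$ the following hold.*

1. $\int_R|u-u_R|^2dm_0\lesssim r^4\,\Gamma_0(u)(R)$.
2. *If $|\partial_\sigma\varphi|\lesssim1/\sigma(I)$ and $|\partial_y\varphi|\lesssim r^{-2}$, then*
$$\int_Ru^2\,d\Gamma_0(\varphi)\lesssim\Gamma_0(u)(R)+r^{-4}\int_Ru^2dm_0 .$$
3. *Suppose that $u_j$ tends to a constant in $L^2(m_0)$, that $\partial_\sigma u_j$ converges in $L^2(d\sigma\,dy)$, and that $\partial_yu_j$ converges in $L^2(m_0)$. Then the last two limits are zero.*

*Proof.* For (1), integrate the inequality
$$|u(x,y)-u(x',y')|^2\le2\sigma(I)\int_I|\partial_\sigma u(\cdot,y)|^2d\sigma+2|J|\int_J|\partial_yu(x',\cdot)|^2dy$$
against $m_0\otimes m_0/m_0(R)$, and use (3.3).

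For each $y$ we also have
$$\sup_Iu(\cdot,y)^2\le\frac2{\nu(I)}\int_Iu^2d\nu+2\sigma(I)\int_I|\partial_\sigma u|^2d\sigma.\tag{3.5}$$
Dividing by $\sigma(I)$, integrating in $y$ and using (3.3) bounds the term of (2) that contains $\partial_\sigma\varphi$. The other term is immediate.

For (3), pass to a subsequence converging on almost every line, for the respective measures. On almost every horizontal line, (3.5) shows that $u_j$ converges uniformly. Its limit is constant because $\nu$ has full support, and it is a primitive of the limit of $\partial_\sigma u_j$. So that limit is zero. The same argument applies on $\nu$-almost every line $x=\text{const}$. ∎

Since $\sigma$ is doubling, cutoff functions satisfying the hypotheses of (2) are given by products of piecewise linear functions of $S(x)$ and of $y$. Thus (PI) and (CS) hold with $\beta=4$ for admissible functions on small balls of the plane, and likewise of the half-plane $y\ge0$.

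### 3.4. Gluing on a pinwheel surface

A smooth change of the variable $x$ need not preserve the class of $\nu$. We must therefore replace the box charts by charts related through maps of the form (3.4). In this subsection $X$ is a generic pinwheel surface, and lengths refer to $\hat g$.

**Tiles.** Take a maximal $\varepsilon$-separated set $\{p_i\}$ in $X\setminus Z$, with $\varepsilon$ small and fixed. Choose successively closed rectangles $R_i$ in box charts, each containing the $\varepsilon$-ball about $p_i$ and of diameter at most $C_0\varepsilon$. Here $C_0$ does not depend on $\varepsilon$. Close to $\partial X$, we place one side of $R_i$ on $\partial X$.

Every other side can be moved through an interval of length $\asymp\varepsilon$, and only boundedly many $p_j$ lie within $10C_0\varepsilon$ of $p_i$. We can therefore keep the coordinate line through each such side at distance $\gtrsim\varepsilon$ from the parallel lines through the sides of the earlier rectangles $R_j$ in this range. In the same way we keep the horizontal ones away from $\partial X$.

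Cut $R_i$ along the lines through the sides of the earlier rectangles that meet it, and discard the pieces contained in an earlier rectangle. We call the remaining pieces *tiles*, and their corners *vertices*. The tiles form a locally finite cover of $X\setminus Z$, have disjoint interiors, and have sides of length $\asymp1$. In each ball of a fixed small radius, all their sides lie on one horizontal and one transverse line. In particular, the vertices are uniformly separated.

**Coordinates on a tile.** The vertices divide each horizontal side of a tile into boundedly many *edges*, of length $\asymp1$. An edge not contained in $\partial X$ is an edge of exactly two tiles.

Identify a tile $T$ with $[0,1]^2$ by an affine rescaling of a box chart. If its lower side has $N$ edges, divide $[0,1]$ into $N$ dyadic intervals of length at least $2^{-N}$. Let $\psi_0$ send these intervals in order onto the edges, with constant speed on each. Define $\psi_1$ in the same way for the upper side, and put
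$$\Psi_T(x,y)=\big((1-y)\psi_0(x)+y\psi_1(x),\ y\big).$$
The derivatives of $\psi_0$ and $\psi_1$ lie between two positive constants. So the maps $\Psi_T:[0,1]^2\to T$ are uniformly bi-Lipschitz, and they send horizontal lines to horizontal leaves.

Along a common edge, the new $x$-coordinates of two tiles are related by a map $G$ as in (3.4), with $n_0$ bounded. Along a common transverse arc, their $y$-coordinates are related by a uniformly bi-Lipschitz map.

**The measure and the energy.** Let $\delta_T$ be the value of $\delta$ at some point of $T$. Let $\mathcal C$ be the algebra of continuous functions on $X$ that are locally constant near $Z$ and such that every $u\circ\Psi_T$ is admissible. For $u\in\mathcal C$, set
$$m=\sum_T\delta_T^4\,(\Psi_T)_*m_0,\qquad\Gamma(u)=\sum_T(\Psi_T)_*\Gamma_0(u\circ\Psi_T),\qquad\mathcal E(u)=\Gamma(u)(X).\tag{3.6}$$
Only finitely many tiles contribute to $\mathcal E(u)$. For each $j$, only boundedly many tiles have $2^{-j-1}<\delta_T\le2^{-j}$. Hence $m$ is finite, and
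$$m(\{\delta\le r\})\lesssim r^4.\tag{3.7}$$

**Proposition 7.** *Every $\hat g$-ball of a fixed small radius lies in a uniformly bi-Lipschitz chart, with values in the plane or a half-plane, with the following properties. Estimate* (2.4) *holds, admissibility in the chart agrees with admissibility on the tiles, and*
$$m\asymp\delta^4m_0,\qquad\Gamma(u)\asymp\Gamma_0(u).$$

*Proof.* First let $v$ be a vertex. In every tile containing $v$, its $x$-coordinate is a dyadic rational with bounded denominator. The coordinate lines of these tiles through $v$ divide a neighbourhood of fixed size into four quadrants, or two if $v\in\partial X$.

Parametrize each half-axis by the coordinate distance from $v$ in one tile containing it, with the appropriate sign. Extend these parameters to each quadrant using the product coordinates of its tile. The pieces agree along the half-axes. They define a uniformly bi-Lipschitz chart that sends horizontal leaves to horizontal lines. On each quadrant, this chart differs from the coordinates of the tile by a map (3.4).

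Next consider a point of a side, at a definite distance from the vertices. At most two tiles are involved. Keep the coordinates of one of them. Attach the other after changing its coordinate along the side so that the two agree. This is again a map (3.4).

At a definite distance from all sides, use $\Psi_T$ itself. Choosing successively smaller radii in the three cases covers every point. The sides of the tiles are null for $m$ and $\Gamma(u)$, so the comparisons follow from the invariance under (3.4). ∎

### 3.5. Heat kernel estimates across the pinwheels

It remains to treat balls that reach the characteristic set. We follow the scheme of Grigor'yan and Saloff-Coste [12], which passes from balls far from a point to balls centred at it through connected annuli. Balls now refer to $d$ again.

**Theorem 4.** *Let $X$ be a generic pinwheel surface. The measure $m$ in* (3.6) *is doubling, and the closure of $(\mathcal E,\mathcal C)$ is a strongly local regular Dirichlet form on $L^2(X,m)$. For $0<t\le1$ and almost all $p,q\in X$, its heat kernel satisfies*
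$$h_t(p,q)\le\frac C{V(p,t^{1/4})}\exp\Big(-c\big(d(p,q)^4/t\big)^{1/3}\Big),$$
$$h_t(p,q)\ge\frac c{V(p,t^{1/4})}\qquad\text{if }d(p,q)\le ct^{1/4}.$$
*In particular, the least walk dimension on $X$, over all reference measures and semigroups, is exactly $4$.*

*Proof.* We verify the hypotheses of Theorem B, first for functions in $\mathcal C$. Fix a small constant $c_1>0$.

*Balls $B(p,r)$ with $r\le c_1\delta(p)$.* A fixed multiple of such a ball lies in a chart of Proposition 7. There the ball is comparable to a rectangle $I\times J$ with $|I|\asymp r/\delta$ and $|J|\asymp(r/\delta)^2$. Thus
$$V(p,r)\asymp\delta^2r^2\,\nu(I).\tag{3.8}$$
Since $\delta^4(r/\delta)^4=r^4$, Proposition 6 gives (PI) and (CS) with $\beta=4$.

*Doubling.* Suppose that $c_1\delta(p)\le r\le\operatorname{diam}X$. Then $\delta\lesssim r$ on $B(p,r)$, so $V(p,r)\lesssim r^4$ by (3.7). By Proposition 4, $B(p,r)$ contains a ball of the previous type whose radius and weight $\delta$ are both $\asymp r$. Hence $V(p,r)\asymp r^4$. This agrees with (3.8) when $r\asymp\delta(p)$. Since $\nu$ is doubling, so is $m$.

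*The Poincaré inequality near $Z$.* Let $c_1\delta(p)\le r\le r_0$, with $r_0$ small. By Proposition 4, $B(p,r)$ lies in a half-disc of radius $R\asymp r$, in the coordinates $(\rho,\theta)$, centred at some $o\in Z$. Let $A_j$ be the half-annulus with radii $2^{-j-1}R$ and $2^{-j}R$, so that $m(A_j)\asymp2^{-4j}R^4$. Put $E=\Gamma(u)(B(o,CR))$, with $C$ large.

The set $A_j\cup A_{j+1}$ is connected, and it is covered by boundedly many balls of the first type, of radius $\asymp2^{-j}R$. Chaining their Poincaré inequalities gives
$$\int_{A_j}|u-u_{A_j}|^2dm\lesssim2^{-4j}R^4E,\qquad|u_{A_j}-u_{A_{j+1}}|^2\lesssim E.$$
Therefore
$$\sum_{j\ge0}\int_{A_j}|u-u_{A_0}|^2dm\lesssim R^4E\sum_{j\ge0}(j+1)^22^{-4j}\lesssim r^4E,$$
which is (PI). For $r\ge r_0$, (PI) follows by chaining over a finite cover of the connected space $X$.

*Cutoff functions near $Z$.* Cover $\overline{A_0}$ by boundedly many balls of the first type, of radius $\asymp R$, with cutoffs $\varphi_i$ supported away from $Z$. Let $\varphi=1$ on the half-disc of radius $R$, and $\varphi=\min\{1,\sum_i\varphi_i\}$ outside it. Then $\varphi\in\mathcal C$ and $\Gamma(\varphi)\lesssim\sum_i\Gamma(\varphi_i)$. Summing the inequalities (CS) for the $\varphi_i$ gives (CS) for $B(p,r)$.

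*The Dirichlet form.* These cutoffs separate the points of $X$, so $\mathcal C$ is dense in $C(X)$ by the Stone–Weierstrass theorem. Normal contractions preserve $\mathcal C$ and do not increase $\mathcal E$. Proposition 6(3), applied on the tiles, shows that $\mathcal E$ is closable. It also shows that the derivatives of a function in the closure vanish on any open set where the function is constant. The closure is therefore a strongly local regular Dirichlet form. By the product rule, its energy measure is $\Gamma$.

Inequalities (PI) and (CS) extend from $\mathcal C$ to the whole domain. For the left side of (CS), one uses a subsequence converging quasi-everywhere and Fatou's lemma. Theorem B now gives the heat kernel bounds, and Theorem 2 shows that no smaller exponent is possible. ∎

### 3.6. Discussion

The results of [15] for Gabor filters of positive scale are not affected, since those distances are locally Riemannian. The obstruction belongs to the limit of vanishing scale. In that limit the full space $\mathbb R^2\times S^1$ still has a heat kernel with Gaussian bounds at small times. Selecting one orientation at each position, by any continuous rule, forces the exponent up from $2$ to at least $4$.

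On a generic pinwheel surface, a description of lateral connectivity by heat kernel bounds in the cortical distance thus remains available, at a precise cost. The time needed to travel a distance $r$ is at best of order $r^4$, and the reference measure must be singular. Theorem 4 does not cover degenerate pinwheels, and we do not determine which merely continuous maps attain the exponent $4$.

## References

[1] D. Barilari, U. Boscain, D. Cannarsa, K. Habermann, *Stochastic processes on surfaces in three-dimensional contact sub-Riemannian manifolds*, Ann. Inst. H. Poincaré Probab. Statist. 57 (2021).

[2] M. T. Barlow, R. F. Bass, T. Kumagai, *Stability of parabolic Harnack inequalities on metric measure spaces*, J. Math. Soc. Japan 58 (2006).

[3] W. H. Bosking, Y. Zhang, B. Schofield, D. Fitzpatrick, *Orientation selectivity and the arrangement of horizontal connections in tree shrew striate cortex*, J. Neurosci. 17 (1997).

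[4] S. Cao, H. Qiu, B. Wang, *A non-canonical diffusion on the Sierpiński carpet*, arXiv:2511.22156.

[5] T. K. Carne, *A transmutation formula for Markov chains*, Bull. Sci. Math. 109 (1985).

[6] A. Chen, *Walk dimension and vanishing curve modulus in metric measure spaces*, arXiv:2606.27869.

[7] V. Chousionis, S. Li, V. Vellis, S. Zimmerman, *Bi-Lipschitz embeddings of Heisenberg submanifolds into Euclidean spaces*, Ann. Acad. Sci. Fenn. Math. 45 (2020).

[8] G. Citti, A. Sarti, *A cortical based model of perceptual completion in the roto-translation space*, J. Math. Imaging Vision 24 (2006).

[9] B. Franchi, R. Serapioni, F. Serra Cassano, *Rectifiability and perimeter in the Heisenberg group*, Math. Ann. 321 (2001).

[10] T. Fujita, *A fractional dimension, self-similarity and a generalized diffusion operator*, in Probabilistic Methods in Mathematical Physics, Academic Press (1987).

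[11] A. Grigor'yan, J. Hu, K.-S. Lau, *Generalized capacity, Harnack inequality and heat kernels of Dirichlet forms on metric measure spaces*, J. Math. Soc. Japan 67 (2015).

[12] A. Grigor'yan, L. Saloff-Coste, *Stability results for Harnack inequalities*, Ann. Inst. Fourier 55 (2005).

[13] J. Kigami, *Volume doubling measures and heat kernel estimates on self-similar sets*, Mem. Amer. Math. Soc. 199 (2009).

[14] E. Le Donne, R. Züst, *Some properties of Hölder surfaces in the Heisenberg group*, Illinois J. Math. 57 (2013).

[15] N. Montobbio, A. Sarti, G. Citti, *A metric model for the functional architecture of the visual cortex*, arXiv:1807.02479. Numbering refers to the arXiv text.

[16] M. Murugan, *On the length of chains in a metric space*, J. Funct. Anal. 279 (2020).

[17] M. Murugan, *Heat kernel for reflected diffusion and extension property on uniform domains*, Probab. Theory Related Fields 190 (2024).

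[18] A. Nagel, E. M. Stein, S. Wainger, *Balls and metrics defined by vector fields I: Basic properties*, Acta Math. 155 (1985).

[19] K.-T. Sturm, *Diffusion processes and heat kernels on metric spaces*, Ann. Probab. 26 (1998).
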